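\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sch}{\mathcal{S}}
\DeclareMathOperator{\stril}{\mathsf{stril}}
\DeclareMathOperator{\cl}{\mathsf{cl}}
\DeclareMathOperator{\off}{\mathsf{off}}
\DeclareMathOperator{\orth}{\mathsf{orth}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\trace}{trace}
\newcommand{\Qn}{Q_{\mathsf{new}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}{Algorithm}

\title{Iterative refinement of Schur decompositions\\ with multiple eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
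A Newton-like method of Bujanovi\'c, Kressner, and Schr\"oder refines an approximate Schur decomposition and converges locally quadratically when all eigenvalues are simple. We extend the method so that this assumption can be dropped. For every complex $n\times n$ matrix, one step takes a factor with sufficiently small residual $\eps$, unitary up to $\eps^2$, to a factor that has residual $O(\eps^2)$ and lies within $O(\eps^2)$ of an exact Schur factor. The step needs $O(n^3)$ arithmetic operations and square roots, and no information on the Jordan structure. If the iteration starts from a unitary matrix at a sufficiently small distance $d$ from a given Schur factor, it converges to a Schur factor within $O(d)$ of the given one. All results are local and assume exact arithmetic. The constants depend on the matrix and, in the last statement, on the given factor.
\end{abstract}

\section{Introduction}

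Every matrix $A\in\C^{n\times n}$ has a \emph{Schur decomposition}
\[
 T=Q^HAQ,
\]
where $Q$ is unitary and $T$ is upper triangular. We call such a $Q$ a \emph{Schur factor} and write $\Sch(A)$ for the set of all of them. An approximate Schur factor is often at hand, for instance from a computation in lower precision or from a nearby parameter value. One would then like to improve it rather than start afresh.

Bujanovi\'c, Kressner, and Schr\"oder~\cite{BKS} designed a Newton-like iteration for this purpose. Let $\stril(\cdot)$ denote the strictly lower triangular part and suppose that
\begin{equation}\label{eq:hyp}
 \|\stril(Q^HAQ)\|_F\le\eps,\qquad \|Q^HQ-I\|_F\le\eps^2 .
\end{equation}
Their main result~\cite[Theorem 5]{BKS} says that one iteration reduces these quantities to $O(\eps^2)$ and $O(\eps^4)$, provided that $\eps$ is small and \emph{the eigenvalues of $A$ are pairwise distinct}. Their iteration needs this assumption. Its linear system is singular when two diagonal entries of $Q^HAQ$ coincide, and it converges only linearly for a $2\times2$ Jordan block (Example~\ref{ex:jordan}). The difficulty is not just one of implementation. With multiple eigenvalues, $\Sch(A)$ need not be a manifold, and its distance from $Q$ can be of order $\eps^{1/n}$.

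The aim of this paper is to obtain local quadratic convergence for \emph{every} matrix, including those with eigenvalues that are both defective and derogatory, and for every order of the eigenvalues on the diagonal. We give a refinement step that receives only $A$, $Q$, $\eps$ and takes $O(n^3)$ operations. For simple eigenvalues and small $\eps$ it is the step of~\cite{BKS}. Theorem~\ref{thm:main} shows that, in exact arithmetic and for $\eps$ below a threshold depending on $A$, it attains the bounds $O(\eps^2)$ and $O(\eps^4)$ without any assumption on $A$. The new factor is moreover within $O(\eps^2)$ of $\Sch(A)$. The step also preserves the decomposition it was given: the iterates converge, and a unitary starting matrix close to $Q_*\in\Sch(A)$ leads to a limit whose distance from $Q_*$ is at most a constant, depending on $Q_*$, times the initial distance (Corollary~\ref{cor:iter}).

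For symmetric matrices, multiple and clustered eigenvalues are treated by Ogita and Aishima~\cite{OA1,OA2}. Terao~\cite{Terao} recently analyzed the refinement of non-Hermitian eigendecompositions with simple eigenvalues and left the theory of the clustered case open. Quadratically convergent methods for invariant subspaces~\cite{Demmel} and block diagonalization~\cite{GHS} separate clusters from each other but do not triangularize within a cluster; see also~\cite{HM}. Our treatment of distinct clusters follows this work and~\cite{BS}. Within a cluster we use the classical approach of shifting by the mean eigenvalue and reducing to staircase form~\cite{Kub,KR}, which is known to be possible at cubic cost~\cite{GOS}. The closest result for defective matrices known to us is that of Zeng and Li~\cite{ZL}, who refine a staircase decomposition of a prescribed Jordan structure by a Gauss--Newton iteration. However, a given Schur factor can be far from all staircase factors (Example~\ref{ex:node}). Algorithms that start from scratch, such as~\cite{Colbrook}, do not aim at a given factor either. Minenkova, Nitch-Griffin, and Olshevsky~\cite{MNO} state a H\"older bound with exponent $1/n$ for the distance to $\Sch(A)$. This is an existence statement, which we neither use nor improve.

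The main new ingredient is a procedure of cubic cost that moves an almost invariant flag of a nilpotent matrix to a nearby invariant flag. It draws on the fact that the invariant flags form a smooth set within each suitably chosen Bruhat cell~\cite{Spa,DLP}. We find a good cell by deleting small rotations from a Givens factorization, using the fusion and turnover operations of~\cite{Core}. The facts needed about these constructions are proved below.

\section{Algorithms}

Write $Q^HAQ=T+E$, where $T$ is upper triangular and $E$ is strictly lower triangular. The iteration of~\cite{BKS} determines a strictly lower triangular $L$ from
\begin{equation}\label{eq:bks}
 \stril(TL-LT)=-E
\end{equation}
and orthogonalizes $Q(I+W)$, where $W=L-L^H$. As in~\cite{BKS}, we allow any orthogonalization procedure $\orth$ with the following property. If $W=O(\eps)$ is skew-Hermitian and $Q^HQ-I=O(\eps^2)$, then $Q'=\orth(Q(I+W))$ satisfies
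\begin{equation}\label{eq:orth}
 Q'^HQ'-I=O(\eps^4),\qquad Q'=Q(I+W)+O(\eps^2).
\end{equation}
One Newton--Schulz step has this property~\cite[Lemma 2]{BKS}, and so does a QR decomposition. Triangular factors of QR decompositions are taken with positive diagonal.

Solving~\eqref{eq:bks} involves divisions by all differences $t_{ii}-t_{jj}$. We therefore group the indices into \emph{clusters} and linearize only between different clusters. The indices of a cluster need not be consecutive. For a matrix $B$, let $B_{ab}$ be the submatrix with rows in cluster $a$ and columns in cluster $b$, both in increasing order, and let $B_a=B_{aa}$. The matrix $\cl(B)$ retains the submatrices $B_a$ and is zero elsewhere, and $\off(B)=B-\cl(B)$. Algorithm~\ref{alg:main} gives the outline.

\begin{algorithm}[One refinement step]\label{alg:main}
\emph{Input:} $A,Q,\eps$ satisfying~\eqref{eq:hyp}. \emph{Output:} $\Qn$.
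\begin{enumerate}\itemsep0pt
\item Set $E=\stril(Q^HAQ)$ and $T=Q^HAQ-E$.
\item Set $\delta=\eps^{1/\bar n}$, where $\bar n$ is the smallest power of two larger than $n$. The clusters are the connected components of the graph that joins $i,j$ when $|t_{ii}-t_{jj}|\le\delta$.
\item Compute a unit upper triangular $S$ and an upper triangular $D=\cl(D)$ with $TS=SD$.
\item With $F=S^{-1}ES$, solve $DX-XD=-\off(F)$ for $X=\off(X)$. Set $B=D+\cl(F)$.
\item Set $Y=SXS^{-1}$, $L=\stril(Y)$, $W=L-L^H$, and $Q'=\orth(Q(I+W))$.
\item For each cluster $a$, of size $m_a$, apply Algorithm~\ref{alg:cluster} to $M_a=B_a-\frac{\trace B_a}{m_a}I$ to obtain $Z_a$. Assemble these matrices into $Z=\cl(Z)$.
\item With $\hat S=(I+Y-W)S$, compute the QR decomposition $\hat SZ\hat S^{-1}=\Omega R$. Return $\Qn=Q'\Omega$.
\end{enumerate}
\end{algorithm}

Throughout, arithmetic is exact and $\eps>0$ is sufficiently small. Constants in error terms $O(\cdot)$ depend only on $A$ and $\orth$, and ``bounded'' means $O(1)$. Constants in $O_*(\cdot)$ may also depend on a fixed matrix marked with an asterisk. Operation counts refer to arithmetic operations and square roots, and their constants are absolute. We assume that $\orth$ takes $O(n^3)$ operations.

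\subsection{Solution of the triangular matrix equations}

For Step 3, set $s_{ii}=1$ and $d_{ii}=t_{ii}$. For $i<j$, the $(i,j)$ entry of $TS=SD$ reads
\begin{equation}\label{eq:SD}
 (t_{jj}-t_{ii})s_{ij}+d_{ij}=\sum_{l=i+1}^{j}t_{il}s_{lj}-\sum_{l=i+1}^{j-1}s_{il}d_{lj}.
\end{equation}
We put $s_{ij}=0$ if $i,j$ are in the same cluster and $d_{ij}=0$ otherwise, and solve for the other unknown. The columns are processed from left to right, each from bottom to top. The equation in Step 4 splits into the triangular Sylvester equations $D_aX_{ab}-X_{ab}D_b=-F_{ab}$ for $a\ne b$, which are solved by substitution. Both steps take $O(n^3)$ operations and divide only by differences $t_{ii}-t_{jj}$ between different clusters.

Let $\lambda_1,\dots,\lambda_r$ be the distinct eigenvalues of $A$. The next lemma reduces the refinement to $r$ nilpotent problems whose data are accurate to \emph{second} order.

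\begin{lemma}\label{lem:dec}
Assume~\eqref{eq:hyp}. There are $r$ clusters, and they can be numbered so that $m_a$ is the algebraic multiplicity of $\lambda_a$ and $t_{ii}=\lambda_a+O(\eps^{1/n})$ for $i$ in cluster $a$. The matrices $S,S^{-1},D$ are bounded and $X=O(\eps)$. Moreover, there is a matrix
\[
 \tilde P=QS(I+X)+O(\eps^2)
\]
such that $\tilde B=\tilde P^{-1}A\tilde P$ satisfies $\off(\tilde B)=0$. Each $N_a=\tilde B_a-\lambda_aI$ lies in a compact set of mutually similar nilpotent matrices that depends only on $A$, and
\[
 M_a=N_a+O(\eps^2),\qquad \stril(M_a)=O(\eps).
\]
\end{lemma}

\begin{proof}
Since $Q^H=Q^{-1}+O(\eps^2)$, we have
\begin{equation}\label{eq:data}
 T+E=Q^{-1}AQ+O(\eps^2),
\end{equation}
so $T$ is similar to $A+O(\eps)$. The resolvent of $A$ has poles of order at most $n$. Hence the eigenvalues of $A+O(\eps)$ lie within $O(\eps^{1/n})$ of those of $A$, with the same multiplicities by continuity. As $\eps^{1/n}=o(\delta)$ and $\delta=o(1)$, the claim about the clusters follows. All divisors in Steps 3 and 4 are thus bounded away from zero, which gives the bounds on $S,S^{-1},D,X$.

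The equation for $X$ implies $(D+F)(I+X)-(I+X)B=FX-X\cl(F)=O(\eps^2)$. By~\eqref{eq:data}, $P=QS(I+X)$ therefore satisfies $AP=PB+O(\eps^2)$. Let $P^{(a)}$ contain the columns of $P$ in cluster $a$, and let $\Theta_b$ be the spectral projector of $A$ for $\lambda_b$. Then $AP^{(a)}=P^{(a)}B_a+O(\eps^2)$, and hence
\[
 0=\Theta_b(A-\lambda_bI)^nP^{(a)}=\Theta_bP^{(a)}(B_a-\lambda_bI)^n+O(\eps^2).
\]
For $b\neq a$, the inverse of $B_a-\lambda_bI$ is bounded, because $B_a=D_a+O(\eps)$ and $D_a$ is bounded and triangular with diagonal entries near $\lambda_a$. Thus $\Theta_bP^{(a)}=O(\eps^2)$.

Define $\tilde P$ by $\tilde P^{(a)}=\Theta_aP^{(a)}=P^{(a)}+O(\eps^2)$. Like $P$, it is bounded and has a bounded inverse. So $\tilde P^{(a)}$ is a basis of the range of $\Theta_a$, and the change to a fixed orthonormal basis of this space is bounded and has a bounded inverse. This gives $\off(\tilde B)=0$ and the compact set containing $N_a$. Finally, $\tilde B=B+O(\eps^2)$ and $\trace\tilde B_a=m_a\lambda_a$ yield $M_a=N_a+O(\eps^2)$, while $\stril(M_a)=\stril(F_a)=O(\eps)$.
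\end{proof}

\subsection{Corrections within a cluster}

We now drop the cluster index. Let $\mathcal K$ be a compact set of mutually similar nilpotent $m\times m$ matrices, and assume that
\begin{equation}\label{eq:setting}
 N\in\mathcal K,\qquad M=N+O(\eps^2),\qquad\stril(M)=O(\eps).
\end{equation}
In this section, constants depend on $\mathcal K$ and on the constants in~\eqref{eq:setting}. Knowing only $M$ and $\eps$, we seek a matrix close to $I$ that triangularizes $N$ up to $O(\eps^2)$.

\subsubsection{Staircase reduction}

A \emph{staircase matrix} is a block strictly upper triangular matrix $C$ whose blocks $C_{j,j+1}$ have full column rank. Suppose that $V=[V_1,\dots,V_k]$ is unitary and $[V_1,\dots,V_j]$ spans $\ker N^j$ for each $j$. Then $V^HNV$ is a staircase matrix, since $N$ maps $\ker N^{j+1}/\ker N^j$ injectively into $\ker N^j/\ker N^{j-1}$. The following variant of the staircase algorithm is convenient for our error analysis.

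\begin{algorithm}[Staircase reduction]\label{alg:stair}
\emph{Input:} $M,\eps$. Set $\tau=\eps$, $j=0$, and $K=M$. All columns of $K$ are initially \emph{open}; each is later \emph{accepted} or \emph{rejected}. Repeat Steps 1--3 until $V=[V_1,\dots,V_j]$ has $m$ columns.
\begin{enumerate}\itemsep0pt
\item While some open column has distance larger than $\tau$ from the span of the accepted columns, accept an open column of largest distance.
\item Reject the remaining open columns. For each of them, minimize $\|Ky\|_2$ over the vectors $y$ that equal $1$ at the position of this column and $0$ at all other rejected positions. Let $x$ consist of the first $m$ entries of $y$.
\item Apply Gram--Schmidt to these vectors $x$, orthogonalizing them against $V_1,\dots,V_j$ and each other, to obtain $V_{j+1}$. Append $V_{j+1}$ to $K$ as open columns and increase $j$.
\end{enumerate}
Return $V$, the number $k$ of its blocks, and the block strictly upper triangular part $C$ of $V^HMV$.
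\end{algorithm}

Step 1 is a Gram--Schmidt process on at most $2m$ columns in total, and it supplies the QR decomposition needed for the $m$ least squares problems in Step 2. The total cost is $O(m^3)$.

\begin{lemma}\label{lem:stair}
Assume~\eqref{eq:setting}. Then Algorithm~\ref{alg:stair} terminates and the following statements hold.
\begin{enumerate}\itemsep0pt
\item[(i)] There is a unitary $V^0=V+O(\eps^2)$ whose first $j$ blocks span $\ker N^j$ for $j=1,\dots,k$. The matrix $C^0=(V^0)^HNV^0$ satisfies $C=C^0+O(\eps^2)$, and $C$ is a staircase matrix with bounded pseudoinverses $C_{j,j+1}^+$.
\item[(ii)] We have $V=\Phi(M)$, where $\Phi$ belongs to a finite family of maps with unitary values that depends only on $m$. The map $\Phi$ is defined and Lipschitz on a ball around $M$, with radius and Lipschitz constant independent of $M$ and $\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
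Consider first an exact run on $N$, in which arbitrary open columns of nonzero distance are accepted until none is left. Suppose inductively that $K=[N,V_1,\dots,V_j]$, where $[V_1,\dots,V_j]$ is an orthonormal basis of $\ker N^j$. Then $KK^H$ is the sum of $NN^H$ and the orthogonal projector onto $\ker N^j$. This sum is continuous and of constant rank on $\mathcal K$. So the nonzero singular values of $K$ are at least some $\sigma>0$ depending only on $\mathcal K$.

If the accepted columns do not span the range of $K$, a unit vector $u$ in this range that is orthogonal to them has $\|K^Hu\|_2\ge\sigma$. Only the open columns, at most $m$ in number, contribute to this norm. Hence the largest distance in Step 1 is always either $0$ or at least $\sigma/\sqrt m$.

After Step 2, the vectors $y$ computed so far, padded with zeros, form a basis of
\[
 \ker K=\left\{\begin{bmatrix}x\\-[V_1,\dots,V_j]^HNx\end{bmatrix}:x\in\ker N^{j+1}\right\}.
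\]
Their entries at the rejected positions form an identity matrix. Therefore the corresponding vectors $x$ form a basis of $\ker N^{j+1}$ with smallest singular value at least $1/(1+\|N\|_2)$. This completes the induction and bounds the divisors in Step 3 from below.

Now run the algorithm on $M$ and, in parallel, on $N$ with the same choices. As long as all divisors have been bounded away from zero, corresponding quantities in the two runs are bounded and differ by $O(\eps^2)$. The largest distance for $M$ is then either $O(\eps^2)<\tau$ or at least $\sigma/\sqrt m-O(\eps^2)>\tau$. So Step 1 stops exactly when it does in an exact run, and each accepted column has distance at least $\sigma/(2\sqrt m)$ in both runs. By induction this persists to the end. Let $V^0$ be the output for $N$. The pairs $(N,V^0)$ with the spanning property in (i) form a compact set, so the pseudoinverses of the blocks $C^0_{j,j+1}$ are bounded. This proves (i).

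There are finitely many possible sequences of choices. Once such a sequence is fixed, $V$ results from a fixed list of arithmetic operations and square roots whose divisors and radicands are bounded away from zero at $M$. This proves (ii).
\end{proof}

Nearby staircase matrices are similar by a transformation close to the identity.

\begin{lemma}\label{lem:sim}
Let $C$ be a staircase matrix and let $C'$ be block strictly upper triangular with the same partition. In $O(m^3)$ operations one can compute $H$ with
\[
 (I+H)C=C'(I+H),\qquad\|H\|_F\le c\,\|C'-C\|_F,
\]
where $c$ depends only on $m$ and on upper bounds for the norms of $C$, $C'$, and the $C^+_{j,j+1}$.
\end{lemma}

\begin{proof}
Take $H$ block upper triangular with last block column zero. Both sides of $HC-C'H=C'-C$ are then block strictly upper triangular. Since $C_{j,j+1}^+C_{j,j+1}=I$, the block $(i,j+1)$ of this equation holds if
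\[
 H_{ij}=\Big(C'_{i,j+1}-C_{i,j+1}+\sum_{l=i+1}^{j+1}C'_{il}H_{l,j+1}-\sum_{l=i}^{j-1}H_{il}C_{l,j+1}\Big)C_{j,j+1}^+ .
\]
Evaluate this for $i=k-1,\dots,1$ and $j=i,\dots,k-1$. The bound follows by induction. With block sizes $w_j$, the cost is of order $\sum_{i,j,l}w_iw_jw_l=m^3$.
\end{proof}

\subsubsection{Deletion of small rotations}

In the staircase basis, the flag to be refined is spanned by the leading columns of $U=V^H$. By Lemma~\ref{lem:sim}, it is enough to find $C'\approx C$ that leaves this flag, or a nearby one, invariant. The size of the necessary change is governed by a Givens factorization of $U$.

Let $m\ge2$ and $\ell=m(m-1)/2$. A \emph{core} $G_i$ of index $i$ is a unitary matrix that differs from $I$ only in the $2\times2$ block in rows and columns $i,i+1$. Its \emph{sine} is the modulus of its $(i+1,i)$ entry. A \emph{chain form} of a unitary matrix $U$ is a factorization
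\begin{equation}\label{eq:chain}
 U=\Gamma_1\Gamma_2\cdots\Gamma_{m-1}\Delta,\qquad
 \Gamma_j=G_{p_j-1}\cdots G_{j+1}G_j,\qquad j\le p_j\le m .
\end{equation}
Here $\Delta$ is diagonal and unitary, each chain $\Gamma_j$ has its own cores, and $\Gamma_j$ is empty if $p_j=j$. There are at most $\ell$ cores. The Givens QR decomposition computes a chain form in $O(m^3)$ operations. If it skips the rotations below the last nonzero entry of each column, then all sines are nonzero.

We record one property for later use. The norm of the entries $i,\dots,m$ of $\Gamma_je_j$ is the product of the sines of $G_j,\dots,G_{i-1}$ when $j\le i\le p_j$, and it is zero when $i>p_j$.

\begin{lemma}\label{lem:bruhat}
Let $U$ have a chain form with all sines at least $s\in(0,1]$, and let $C$ be block strictly upper triangular. In $O(m^3)$ operations one can compute a block strictly upper triangular $C'$ such that $U^HC'U$ is upper triangular and
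\[
 \|C'-C\|_F\le m^4s^{-4\ell}\,\|\stril(U^HCU)\|_F .
\]
\end{lemma}

\begin{proof}
Apply Gaussian elimination to $U$. In each column, take as pivot the last nonzero entry among the unused rows, which are kept in their original order. This yields $\Pi^TU=L_0R_2$ with a permutation matrix $\Pi$, a unit lower triangular $L_0$, and an upper triangular $R_2$. Only rows above the pivot are modified, so $R_1=\Pi L_0\Pi^T$ is upper triangular. We obtain the Bruhat decomposition $U=R_1\Pi R_2$.

Let $U_j$ and $\hat\Gamma_j$ be the trailing principal submatrices of order $m-j+1$ of $\Gamma_j\cdots\Gamma_{m-1}\Delta$ and $\Gamma_j$. We claim that the active matrix before step $j$ is $J_jU_j$, where $J_j$ is upper triangular with diagonal entries of modulus at least $1$. This holds with $J_1=I$. If it holds for $j$, the pivot is in position $q=p_j-j+1$, and its modulus is at least the product of the sines in $\Gamma_j$.

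The next active matrix is a Schur complement. Its inverse is $U_j^HJ_j^{-1}$ with row $1$ and column $q$ deleted. This equals $U_{j+1}^HJ_{j+1}^{-1}$, where $J_{j+1}^{-1}$ is $\hat\Gamma_j^HJ_j^{-1}$ with the same row and column deleted. The matrix $\hat\Gamma_j^H$ is the direct sum of a $q\times q$ unitary upper Hessenberg matrix and an identity matrix. Hence $J_{j+1}^{-1}$ is upper triangular, and each of its diagonal entries is an entry of $\hat\Gamma_j^H$ times a diagonal entry of $J_j^{-1}$. The claim follows.

Consequently, all leading principal minors of $\Pi^TU$ have modulus at least $s^\ell$. By Cramer's rule, each nontrivial entry of $L_0$ and $L_0^{-1}$ is, up to sign, a minor of $U$ divided by such a leading minor. Minors of a unitary matrix have modulus at most $1$. Thus $\|R_1^{\pm1}\|_2\le ms^{-\ell}$, and $R_2=\Pi^TR_1^{-1}U$ gives the same bound for $R_2^{\pm1}$. Set
\[
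 \Xi=\stril(\Pi^TR_1^{-1}CR_1\Pi),\qquad C'=C-R_1\Pi\,\Xi\,\Pi^TR_1^{-1}.
\]
Then $R_1^{-1}C'R_1$ arises from $R_1^{-1}CR_1$ by setting some entries to zero, so $C'$ is block strictly upper triangular. Also, $U^HC'U=R_2^{-1}(\Pi^TR_1^{-1}CR_1\Pi-\Xi)R_2$ is upper triangular. Finally,
\[
 \Xi=\stril(R_2U^HCUR_2^{-1})=\stril\big(R_2\stril(U^HCU)R_2^{-1}\big),
\]
which gives the bound.
\end{proof}

This bound is useless when a sine is very small. In that case, however, the core can be \emph{deleted} at the price of a small change in $U$.

Let $G_i$ in $\Gamma_j$ have sine $s$. We replace it by the diagonal unitary matrix formed by the phases of its diagonal entries, with arbitrary phases if $s=1$. This changes $U$ by at most $2s$ in the Frobenius norm. We move the diagonal matrix to the right and absorb it into $\Delta$, which alters at most $3m$ cores and none of their sines.

To restore the chain form, note that the cores of $\Gamma_j$ with index larger than $i$ commute with $G_{i-1}\cdots G_j$. We set $p_j=i$ and move these \emph{loose} cores, rightmost first, into the subsequent chains. When a loose core of index $l\ge h$ arrives at the left end of $\Gamma_h$, there are four cases.
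\begin{itemize}\itemsep0pt
\item If $l>p_h$, it commutes with $\Gamma_h$ and moves on.
\item If $l=p_h$, it becomes the leftmost core of $\Gamma_h$, and $p_h$ increases by one.
\item If $l=p_h-1$, it is multiplied into the leftmost core of $\Gamma_h$ (fusion).
\item If $l<p_h-1$, it commutes with the cores of $\Gamma_h$ until it meets $G_{l+1}G_l$. A $3\times3$ Givens QR decomposition rewrites the product of these three as a product of cores with indices $l+1,l,l+1$ (turnover). The first two stay in $\Gamma_h$. The third commutes with the rest of $\Gamma_h$ and moves on.
\end{itemize}
A core that moves on has index at least $h+1$, and at $\Gamma_{m-1}$ only the second and third cases can occur. The result is a chain form with fewer cores.

Starting from a chain form of $U^{(0)}=U$, we repeatedly delete a core of smallest sine. This produces $U^{(1)},\dots,U^{(f)}$ with $f\le\ell$, where $U^{(f)}$ has no cores. Let $s_\nu$ be the smallest sine of $U^{(\nu)}$, with $s_f=1$, and define
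\begin{equation}\label{eq:theta}
 \eta_\nu=\eps+s_0+\dots+s_{\nu-1},\qquad
 \theta=\min\{\eta_\nu s_\nu^{-4\ell}:0\le\nu\le f,\ s_\nu>0\}.
\end{equation}
Note that $\|U^{(\nu)}-U\|_F\le2\eta_\nu$. The quantity $\theta$ balances the error made by the deletions against its amplification in Lemma~\ref{lem:bruhat}.

\begin{lemma}\label{lem:theta}
Let $U$ be unitary and $0<\eps\le1$. Then $\theta$ and a minimizing $U^{(\nu)}$ can be computed in $O(m^3)$ operations, and the following bounds hold.
\begin{enumerate}\itemsep0pt
\item[(i)] $\theta\le c\,\eps^{\alpha_m}$, where $\alpha_m=(2m)^{-m^2}$ and $c$ depends only on $m$.
\item[(ii)] For every unitary $U_*$ there is $c_*$, depending only on $U_*$, with $\theta\le c_*(\eps+\|U-U_*\|_F)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give each core in $\Gamma_j$ the weight $m-j$. The total weight is at most $m^3$ and never increases. A loose core that visits $v$ chains costs $O(v)$ operations and lowers the total weight by at least $v$. All other work takes $O(m)$ operations per deletion. So the whole sequence costs $O(m^3)$, and a second pass recovers the minimizer.

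(i) Put $\beta=4\ell$. We have $\theta\le\eta_f\le\ell+1$ and $\eta_\nu\le\ell+1$. Hence $\theta\eta_\nu^\beta\le(\ell+1)^\beta\eta_\nu$, while $\theta s_\nu^\beta\le\eta_\nu$ by definition. Since $\eta_{\nu+1}\le2\max\{\eta_\nu,s_\nu\}$, this gives
\[
 \eta_\nu\ge\hat\theta\,\eta_{\nu+1}^\beta,\qquad \hat\theta:=(2\ell+2)^{-\beta}\theta\le1 .
\]
Together with $\eta_f\ge\hat\theta$, we obtain $\eps=\eta_0\ge\hat\theta^{\,1+\beta+\dots+\beta^f}$. The exponent is at most $(\beta+1)^\ell\le(2m)^{m^2}$.

(ii) Fix a chain form of $U_*$ with nonzero sines, and let $\rho\in(0,1]$ be their product. We first show that there is $c=c(m,\rho)$ with the following property:
\begin{quote}
If $U'$ is in chain form and $d'=\|U'-U_*\|_F\le1/c$, then either some sine of $U'$ is at most $cd'$, or all sines of $U'$ are at least $\rho/2$.
\end{quote}
Let $j$ be the first index for which $\Gamma_j$ is nonempty in one of the two forms. Let $p'$ and $p$ be the values of $p_j$ for $U'$ and $U_*$. In both matrices, column $j$ equals $\Gamma_je_j$ up to a phase. Entry $p$ of this column of $U_*$ has modulus at least $\rho$, so $p'\ge p$ for small $d'$.

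If $p'>p$, the sine of the core $G_p$ in this chain of $U'$ is the norm of the entries $p+1,\dots,m$ of column $j$ divided by the norm of the entries $p,\dots,m$. It is at most $d'/(\rho-d')$, which is the first alternative.

Let $p'=p$. In both forms, the first column of the $2\times2$ block of the leftmost core is parallel to the entries $p-1,p$ of column $j$, and these have norm at least $\rho-d'$. So the two cores agree up to a diagonal unitary factor on the right and an error $O(d'/\rho)$. Remove both cores, and move the diagonal factor to the right end of the form of $U_*$. This leaves two shorter chain forms at distance $O(d'/\rho)$, with the remaining sines unchanged. We repeat the argument at most $\ell$ times. If the case $p'>p$ never occurs, the sines of the two forms agree up to a multiple of $d'$, which gives the second alternative. The property is proved.

Now let $d=\|U-U_*\|_F$. As $\theta\le\ell+1$, we may assume $(1+2c)^\ell d\le1/c$. Let $\nu$ be the first index with $s_\nu\ge\rho/2$. The property shows inductively that
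\[
 \|U^{(\mu)}-U_*\|_F\le(1+2c)^\mu d,\qquad s_\mu\le c(1+2c)^\mu d\qquad(\mu<\nu).
\]
Thus $\eta_\nu\le\eps+(1+2c)^\ell d$, and $\theta\le(2/\rho)^{4\ell}\eta_\nu$ completes the proof.
\end{proof}

The smallest sine can be tracked with a heap, at a total of $O(m^3\log m)$ comparisons.

\subsubsection{The complete correction}

\begin{algorithm}[Correction within a cluster]\label{alg:cluster}
\emph{Input:} $M,\eps$. \emph{Output:} $Z$.
\begin{enumerate}\itemsep0pt
\item Compute $V,k,C$ by Algorithm~\ref{alg:stair}. If $k=1$, return $Z=I$.
\item Delete cores from $U=V^H$ and let $\tilde U=U^{(\nu)}$ attain the minimum in~\eqref{eq:theta}.
\item Compute $C'$ from $\tilde U,C$ by Lemma~\ref{lem:bruhat}, and $H$ from $C,C'$ by Lemma~\ref{lem:sim}.
\item Return $Z=V(I+H)^{-1}\tilde U$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:cluster}
Assume~\eqref{eq:setting}. Algorithm~\ref{alg:cluster} is well defined and takes $O(m^3)$ operations. There is $\tilde Z=Z+O(\eps^2)$ such that $\tilde Z^{-1}N\tilde Z$ is upper triangular. Moreover, for every fixed $M_*\in\C^{m\times m}$,
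\[
 Z-I=O(\eps^{\alpha_m}),\qquad Z-I=O_*(\eps+\|M-M_*\|_F).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:stair}, $k=1$ means $N=0$, and then the claims are trivial. Let $k\ge2$. Since $U^HCU=M+O(\eps^2)$ and $\|\tilde U-U\|_F\le2\eta_\nu$, we have $\stril(\tilde U^HC\tilde U)=O(\eta_\nu)$. Lemmas~\ref{lem:bruhat} and~\ref{lem:sim} give $C'-C=O(\theta)$ and $H=O(\theta)$. By Lemma~\ref{lem:theta}(i), $\theta$ is small, so $I+H$ is invertible. As $VU=I$ and $\eta_\nu\le\theta$, we get $Z-I=O(\theta)$, which proves the first bound. By construction,
\[
 Z^{-1}(VCV^H)Z=\tilde U^HC'\tilde U
\]
is upper triangular. Lemma~\ref{lem:sim} also provides $H_0=O(\eps^2)$ with $(I+H_0)C=C^0(I+H_0)$. Then $\Psi=V^0(I+H_0)V^H=I+O(\eps^2)$ satisfies $\Psi^{-1}N\Psi=VCV^H$, and we can take $\tilde Z=\Psi Z$.

For the second bound we may assume that $M_*$ lies in the ball of Lemma~\ref{lem:stair}(ii), because $Z$ is bounded. Then $U=\Phi(M_*)^H+O(\|M-M_*\|_F)$, and $\Phi(M_*)^H$ is one of finitely many unitary matrices determined by $M_*$. Lemma~\ref{lem:theta}(ii) applies to each of them.
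\end{proof}

\subsection{Local convergence analysis}

We are now in a position to prove the main result.

\begin{theorem}\label{thm:main}
Let $A\in\C^{n\times n}$ be arbitrary and let $\orth$ satisfy~\eqref{eq:orth}. There is $\bar\eps>0$, depending only on $A$ and $\orth$, such that the following holds for $0<\eps\le\bar\eps$ and every $Q$ satisfying~\eqref{eq:hyp}. In exact arithmetic, Algorithm~\ref{alg:main} is well defined, takes $O(n^3)$ operations, and returns $\Qn$ with
\begin{enumerate}\itemsep0pt
\item[(a)] $\|\stril(\Qn^HA\Qn)\|_F=O(\eps^2)$ and $\|\Qn^H\Qn-I\|_F=O(\eps^4)$;
\item[(b)] $\dist(\Qn,\Sch(A))=O(\eps^2)$;
\item[(c)] $\|\Qn-Q\|_F=O(\eps^\alpha)$, where $\alpha=(2n)^{-n^2}$;
\item[(d)] $\|\Qn-Q\|_F=O_*(\eps+\|Q-Q_*\|_F)$ for every fixed $Q_*\in\Sch(A)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:dec}, each $M_a$ satisfies~\eqref{eq:setting}, so Lemma~\ref{lem:cluster} applies to every cluster. The operation count follows from $\sum_am_a^3\le n^3$. We have $Y,W=O(\eps)$, so~\eqref{eq:orth} holds. Since $Y-W=(Y-L)+L^H$ is upper triangular, $\hat S$ is upper triangular, bounded, and has a bounded inverse. The QR decomposition is smooth near $I$, so $\Omega-I$ and $R-I$ are $O(\|Z-I\|_F)$. Therefore
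\begin{equation}\label{eq:move}
 \|\Qn-Q\|_F=O(\eps+\|Z-I\|_F),
\end{equation}
and (c) follows from Lemma~\ref{lem:cluster}. As $\Omega$ is unitary,~\eqref{eq:orth} also gives the second relation in (a).

To prove (b), assemble the matrices $\tilde Z_a$ of Lemma~\ref{lem:cluster} into $\tilde Z=\cl(\tilde Z)$. The matrix $(\tilde P\tilde Z)^{-1}A(\tilde P\tilde Z)$ vanishes between different clusters and is upper triangular within each cluster. Hence it is upper triangular. On the other hand,
\[
 Q'\hat S=Q(I+W)(I+Y-W)S+O(\eps^2)=Q(I+Y)S+O(\eps^2)=\tilde P+O(\eps^2),
\]
where we used $YS=SX$. It follows that
\[
 \Qn=Q'\hat SZ\hat S^{-1}R^{-1}=P_\sharp+O(\eps^2),\qquad P_\sharp:=\tilde P\tilde Z\hat S^{-1}R^{-1}.
\]
Because $\hat S^{-1}R^{-1}$ is upper triangular, so is $P_\sharp^{-1}AP_\sharp$. The QR decomposition $P_\sharp=Q_\sharp R_\sharp$ thus yields $Q_\sharp\in\Sch(A)$. Here $R_\sharp$ is the Cholesky factor of $P_\sharp^HP_\sharp=I+O(\eps^2)$, so $R_\sharp=I+O(\eps^2)$ and $Q_\sharp=\Qn+O(\eps^2)$. This proves (b), which implies the first relation in (a).

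For (d), we may assume that $d=\|Q-Q_*\|_F$ is small. Then $T=T_*+O(d)$ with $T_*=Q_*^HAQ_*$. By Lemma~\ref{lem:dec}, the clusters are the groups of equal diagonal entries of $T_*$. Let $D_*$ result from applying~\eqref{eq:SD} to $T_*$ with these clusters. The divisors are bounded away from zero, so $D=D_*+O(d)$ and
\[
 M_a=(D_*)_a-\lambda_aI+O(\eps+d).
\]
The matrix $(D_*)_a-\lambda_aI$ depends only on $A$ and $Q_*$. Taking it as $M_*$ in Lemma~\ref{lem:cluster} gives $Z-I=O_*(\eps+d)$, and~\eqref{eq:move} completes the proof.
\end{proof}

The constant in (d) depends on $Q_*$, whereas (c) is uniform. This uniformity makes the corrections summable when the step is repeated. Given $Q_j$, set
\[
 \eps_j=\max\big\{\|\stril(Q_j^HAQ_j)\|_F,\ \|Q_j^HQ_j-I\|_F^{1/2}\big\}
\]
and obtain $Q_{j+1}$ from Algorithm~\ref{alg:main} with input $A,Q_j,\eps_j$. If $\eps_j=0$, set $Q_{j+1}=Q_j$.

\begin{corollary}\label{cor:iter}
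For every $A$ there is $c\ge1$ such that, if $\eps_0$ is sufficiently small, then $\eps_{j+1}\le c\eps_j^2$ for all $j$. The iterates converge to some $Q_\infty\in\Sch(A)$, and $\|Q_j-Q_\infty\|_F=O(q^{2^j})$ with $q=(c\eps_0)^\alpha<1$. For every fixed $Q_*\in\Sch(A)$,
\[
 \|Q_\infty-Q_*\|_F=O_*(\eps_0+\|Q_0-Q_*\|_F).
\]
If $Q_0$ is unitary, the term $\eps_0$ in this bound can be omitted.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main}(a) gives $\eps_{j+1}\le c\eps_j^2$. If $\eps_0\le\min\{\bar\eps,1/(2c)\}$, then the $\eps_j$ are nonincreasing and $c\eps_j\le(c\eps_0)^{2^j}$. By (c), $\|Q_{j+1}-Q_j\|_F=O(q^{2^j})$ with $q\le2^{-\alpha}$. Summation gives convergence at the stated rate, and $\eps_j\to0$ shows that $Q_\infty\in\Sch(A)$.

Let $j=\lceil\log_2(1/\alpha)\rceil$, which depends only on $n$. Applying (d) $j$ times yields $\|Q_j-Q_*\|_F=O_*(\eps_0+\|Q_0-Q_*\|_F)$, while $\|Q_\infty-Q_j\|_F=O(q^{2^j})=O(\eps_0)$. For unitary $Q_0$ we have $\eps_0\le2\|A\|_2\|Q_0-Q_*\|_F$.
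\end{proof}

\begin{remark}\label{rem:tol}
The tolerances $\delta$ and $\tau$ were chosen so that no knowledge of $A$ is needed, and this can make $\bar\eps$ very small. The proofs use only that $\delta$ produces the clusters of Lemma~\ref{lem:dec} and that $c\eps^2\le\tau\le1/c$ for a sufficiently large constant $c$. Furthermore, the input matrix enters only through $T$ and $E$, for which we used~\eqref{eq:data} and $\|E\|_F\le\eps$. So Theorem~\ref{thm:main} remains valid if the input matrix, also in~\eqref{eq:hyp}, is replaced by any $\tilde A$ with $\|\tilde A-A\|_F\le\eps^2$. The step then reduces the residual for $\tilde A$ to $O(\eps^2)$ with constants depending on $A$, however small the gaps between the eigenvalues of $\tilde A$ are.
\end{remark}

\subsection{Diagonalizable $A$}

If $A$ is diagonalizable, then every $N_a$ vanishes. For small $\eps$ we thus have $Z=\Omega=I$, and Steps 6 and 7 can be omitted. What remains is the update $\Qn=\orth(Q(I+L-L^H))$ of~\cite{BKS} with a different rule for $L$. By~\eqref{eq:move}, part (c) of Theorem~\ref{thm:main} then holds with $\alpha=1$.

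If all eigenvalues are simple, even the matrix $L$ is the same. In this case $\cl(F)$ is diagonal, and
\[
 TY-YT=S(DX-XD)S^{-1}=-E+S\cl(F)S^{-1}.
\]
The last term and $Y-L$ are upper triangular, so $L$ solves~\eqref{eq:bks}. The solution is unique when the $t_{ii}$ are pairwise distinct~\cite[Theorem 1]{BKS}. Theorem~\ref{thm:main} therefore contains~\cite[Theorem 5]{BKS} as a special case.

\section{Examples}

The following examples, all worked out by hand, show why the additional steps are needed.

\begin{example}\label{ex:jordan}
Consider
\[
 A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad
 Q=\begin{bmatrix}\cos x&-\sin x\\\sin x&\cos x\end{bmatrix}
\]
with small $x\ne0$. Then $t_{11}=-t_{22}=\sin x\cos x$ and $e_{21}=-\sin^2x$. The solution of~\eqref{eq:bks} has the entry $-\frac12\tan x$ in position $(2,1)$. With orthogonalization by QR decomposition, the iteration of~\cite{BKS} replaces $x$ by
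\[
 x-\arctan\big(\tfrac12\tan x\big)=\tfrac12x+O(x^3).
\]
Its residual decreases only linearly, with asymptotic factor $1/4$.
\end{example}

\begin{example}
Let $A$ be the nilpotent $n\times n$ Jordan block, $n\ge2$, whose Schur factors are the diagonal unitary matrices. Let $Q$ be a Schur factor of $A+\eps e_ne_1^T$. Then~\eqref{eq:hyp} holds, and the first column of $Q$ is parallel to $(1,\mu,\dots,\mu^{n-1})^T$ with $\mu^n=\eps$. Hence $\dist(Q,\Sch(A))$ is at least of order $\eps^{1/n}$. Any step satisfying Theorem~\ref{thm:main}(b) must move $Q$ by this amount, up to $O(\eps^2)$. In particular, a correction of size $O(\eps)$ cannot suffice, and the exponent in (c) cannot exceed $1/n$.
\end{example}

\begin{example}\label{ex:node}
Let $A=e_1e_2^T\in\C^{3\times3}$. A unitary matrix $[q_1,q_2,q_3]$ is a Schur factor if and only if $q_1$ is parallel to $e_1$ or $q_3$ is parallel to $e_2$. These two families cross at $[e_1,e_3,e_2]$, where $\Sch(A)$ is not a manifold. A staircase factor has $q_1,q_2\in\ker A$ and so belongs to the second family. Its distance from the Schur factor $I$ is at least $\sqrt2$. Staircase reduction alone therefore cannot give parts (c) and (d) of Theorem~\ref{thm:main}.
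\end{example}

\section{Conclusions}

In exact arithmetic, local quadratic convergence of Schur refinement does not require simple eigenvalues. A step of cubic cost achieves it for every complex matrix, without prior knowledge of the Jordan structure, and the iteration stays near the decomposition it was given.

Several questions remain. The constants depend on the eigenvalue gaps and on the conditioning of the Jordan structure, and we have not quantified the region of convergence. In particular, the theorem does not guarantee convergence from a double precision start on the clustered test matrices of~\cite{BKS}. We have not analyzed rounding errors or carried out numerical experiments. Finally, the exponent $\alpha$ was chosen for ease of proof, and we do not know whether a step of cubic cost can attain the exponent $1/n$.

\begin{thebibliography}{99}\itemsep0pt

\bibitem{Core} J.~L. Aurentz, T.~Mach, L.~Robol, R.~Vandebril, and D.~S. Watkins. \emph{Core-Chasing Algorithms for the Eigenvalue Problem}. SIAM, 2018.

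\bibitem{BS} C.~A. Bavely and G.~W. Stewart. An algorithm for computing reducing subspaces by block diagonalization. \emph{SIAM J. Numer. Anal.}, 16:359--367, 1979.

\bibitem{BKS} Z.~Bujanovi\'c, D.~Kressner, and C.~Schr\"oder. Iterative refinement of Schur decompositions. \emph{Numer. Algorithms}, 92:247--267, 2023. Numbering as in arXiv:2203.10879.

\bibitem{Colbrook} M.~J. Colbrook. Schur decomposition with logarithmic precision in cubic time up to logarithmic factors. arXiv:2611.29923, 2026.

\bibitem{DLP} C.~De Concini, G.~Lusztig, and C.~Procesi. Homology of the zero-set of a nilpotent vector field on a flag manifold. \emph{J. Amer. Math. Soc.}, 1:15--34, 1988.

\bibitem{Demmel} J.~W. Demmel. Three methods for refining estimates of invariant subspaces. \emph{Computing}, 38:43--57, 1987.

\bibitem{GHS} N.~Ghosh, W.~W. Hager, and P.~Sarmah. The application of eigenpair stability to block diagonalization. \emph{SIAM J. Numer. Anal.}, 34:1255--1268, 1997.

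\bibitem{GOS} N.~Guglielmi, M.~L. Overton, and G.~W. Stewart. An efficient algorithm for computing the generalized null space decomposition. \emph{SIAM J. Matrix Anal. Appl.}, 36:38--54, 2015.

\bibitem{HM} J.~van der Hoeven and B.~Mourrain. Efficient certification of numeric solutions to eigenproblems. In \emph{MACIS 2017}, LNCS 10693, pages 81--94. Springer, 2017.

\bibitem{KR} B.~K{\aa}gstr\"om and A.~Ruhe. An algorithm for numerical computation of the Jordan normal form of a complex matrix. \emph{ACM Trans. Math. Software}, 6:398--419, 1980.

\bibitem{Kub} V.~N. Kublanovskaya. On a method of solving the complete eigenvalue problem for a degenerate matrix. \emph{USSR Comput. Math. Math. Phys.}, 6:1--14, 1966.

\bibitem{MNO} A.~Minenkova, E.~Nitch-Griffin, and V.~Olshevsky. Backward stability of the Schur decomposition under small perturbation. arXiv:2108.02312, 2021.

\bibitem{OA1} T.~Ogita and K.~Aishima. Iterative refinement for symmetric eigenvalue decomposition. \emph{Jpn. J. Ind. Appl. Math.}, 35:1007--1035, 2018.

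\bibitem{OA2} T.~Ogita and K.~Aishima. Iterative refinement for symmetric eigenvalue decomposition II: clustered eigenvalues. \emph{Jpn. J. Ind. Appl. Math.}, 36:435--459, 2019.

\bibitem{Spa} N.~Spaltenstein. The fixed point set of a unipotent transformation on the flag manifold. \emph{Indag. Math.}, 38:452--456, 1976.

\bibitem{Terao} T.~Terao. Iterative refinement for diagonalizable non-Hermitian eigendecompositions. arXiv:2604.02840, 2026.

\bibitem{ZL} Z.~Zeng and T.-Y. Li. A numerical method for computing the Jordan canonical form. arXiv:2103.02086, 2021.

\end{thebibliography}

\end{document}
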